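# Reducing sufficient horizontal linear complementarity problems to linear programming in a number of real operations polynomial in the dimension and the optimized handicap

Claude

*Autonomous unpublished manuscript*

Interior-point bounds for the horizontal linear complementarity problem (HLCP) contain a factor $\log(1/\epsilon)$, which becomes the bit length of the data when an exact solution is required. This study removes that factor for sufficient problems, which are in general nonconvex. The model is real arithmetic with square roots and an oracle for linear programs over the problem's own constraint matrix. Given any HLCP and any $\kappa\ge0$, our algorithm finds an exact solution, detects infeasibility, or returns a vector that violates the $P_*(\kappa)$ property. It uses $n^{O(1)}$ linear programs and $n^{O(1)}(1+\kappa)\log(2+\kappa)$ operations. For sufficient problems, the operation bound also holds with the unknown optimized handicap $\kappa^*$ in place of $\kappa$, using $n^{O(1)}\log(2+\kappa^*)$ linear programs. Hence a strongly polynomial real-number algorithm for linear programming solves, in this model, all sufficient HLCPs with polynomially bounded $\kappa^*$ in $n^{O(1)}$ operations.

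**KEYWORDS**

linear complementarity, interior-point method, sufficient matrix, handicap, real-number complexity, HLCP

## Introduction

Kojima et al. (1991) extended interior-point methods from linear programming (LP) to complementarity problems with the $P_*(\kappa)$ property. Their bound is polynomial in the dimension, in the handicap $\kappa$, and in the bit length of the data. Väliaho (1996) showed that the matrices with finite handicap are exactly the sufficient matrices.

Darvay (2003) derived new search directions by transforming the equation of the central path, and Darvay et al. (2016) used the function $t-\sqrt t$. Gong et al. (2023) applied this function to the monotone HLCP and reported the bound $O(\sqrt n\log(n/\epsilon))$.

Illés et al. (2010) treated arbitrary matrices. Their algorithm solves the problem, solves its dual, or shows that the matrix is not $P_*(\kappa)$. More recently, E.-Nagy and Végh (2026) replaced the handicap by its infimum $\kappa^*$ over diagonal rescalings. Both running times depend on the bit length.

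A better path-following direction cannot remove this dependence. Allamigeon et al. (2018) constructed linear programs on which methods that stay in a wide neighborhood of the central path need exponentially many iterations.

For LP, Tardos (1986) and Vavasis and Ye (1996) obtained bounds that depend only on the constraint matrix. Végh (2016) and Cui et al. (2026) obtained such bounds for classes of separable convex quadratic programs. In 2026, a strongly polynomial algorithm for general LP was announced (OpenAI, 2026; see also arXiv:2612.15390).

These last results concern convex problems. The complementarity gap of a sufficient problem need not be convex, even after rescaling. For example, let $C$ be the cyclic permutation matrix of order three. Then $I+3C$ is a $P$-matrix, but it has eigenvalues with negative real part, so no diagonal rescaling makes it monotone. To our knowledge, no bound polynomial in $n$ and $\kappa$ alone was known for $P_*(\kappa)$ problems, even with an LP oracle.

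In this study, we prove such a bound in real arithmetic with square roots and an LP oracle. Theorem 4.1 is an alternative of the Illés–Nagy–Terlaky type without the bit length. Theorem 4.2 removes the bit length from the bound of E.-Nagy and Végh. Neither theorem relies on the announced LP algorithm, and neither needs an interior starting point. Newton steps are used on short stretches of the central path, and linear programs supply the directions that cross the rest.

## The horizontal linear complementarity problem

Let $M,N\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, with $n\ge2$. We seek $z=(x,y)$ such that

$$Ny-Mx=q,\qquad z\ge0,\qquad x^Ty=0. \tag{1}$$

The problem is *feasible* if the first two conditions can be met.

The indices $i,k,l$ run over $1,\dots,n$, and $j$ runs over $1,\dots,2n$. The index complementary to $j$ is $\bar j$, so $z_i=x_i$ and $z_{\bar i}=y_i$. The all-ones vector is $e$, and $e_J$ is the indicator vector of a set $J$. Put

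$$g(z)=\sum_i z_iz_{\bar i},\qquad [z,z']=\sum_j z_jz'_{\bar j},$$

so that $g(z+z')=g(z)+[z,z']+g(z')$. We call $g(z)$ the *gap*. Finally, let

$$L=\{(x,y):Ny-Mx=0\},\qquad F(p)=\{z\ge0:z-p\in L\}.$$

### The $P_*(\kappa)$ property

Write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. For $K\ge1$, a vector $d>0$ is *$K$-admissible* if

$$\sum_i d_i(u_iu_{\bar i})_-\le K\sum_i d_i(u_iu_{\bar i})_+\qquad\text{for all }u\in L. \tag{2}$$

The pair $(M,N)$ is $P_*(\kappa)$ if $e$ is $(1+4\kappa)$-admissible. It is *monotone* if this holds for $\kappa=0$, and *sufficient* if it holds for some $\kappa$. The weights $d$ correspond to the substitution $y_i\mapsto d_iy_i$. The *optimized handicap* $\kappa^*$ is the infimum of all $\kappa\ge0$ for which some $d$ is $(1+4\kappa)$-admissible.

Until Lemma 4.8, nothing is assumed about $(M,N)$. We fix

$$K=1+4\kappa,\qquad \Omega=10nK,\qquad B=\Omega^{20}.$$

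A *witness* is a vector $u\in L$ that violates (2) for $d=e$. To *test* a vector means to check whether it is a witness and, if so, to stop and return it.

### The computational model

An *operation* is an addition, subtraction, multiplication, division, comparison, or square root of real numbers.

An *LP call* optimizes a linear function over $\{z\ge0:Ny-Mx=q'\}$ for a given $q'$. It reports infeasibility, returns an optimal vertex and an optimal dual solution, or returns an extreme ray along which the objective is unbounded.

## Search directions for HLCP

### Newton directions

For a positive $a\in\mathbb R^{2n}$ and $f\in\mathbb R^n$, consider the square system

$$u\in L,\qquad a_iu_i+a_{\bar i}u_{\bar i}=f_i\quad(i=1,\dots,n). \tag{3}$$

If it is singular, a nonzero kernel vector has no positive product $u_iu_{\bar i}$ and at least one negative product. It is a witness, and we return it. Otherwise, we test the solution.

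A *Newton step* from $z=(x,y)>0$ solves (3) with

$$a=(y,x),\qquad f_i=\omega-x_iy_i,\qquad \omega=\frac{g(z)}{2n},$$

and moves to $z+u/(4KS)$, where $S=\sum_i\omega/(x_iy_i)$.

### Balancing directions

A point $b>0$ is *balanced at level* $\mu$ if

$$g(b)\le3K\mu,\qquad b_jb_{\bar j}\ge\mu/\Omega^{18}\quad\text{for all }j. \tag{4}$$

The procedure **Balance** receives $p>0$, a point $r\in F(p)$, and a level $\mu>g(r)$. For $0<\tau\le1$,

$$g((1-\tau)r+\tau p)\le g(r)+\tau([r,p]+g(p)).$$

We may therefore replace $p$ by such a combination and assume $g(p)\le\mu$.

For a vertex $v$ of $F(p)$ put $\lambda=1$, and for an extreme ray $v$ put $\lambda=0$. Define

$$\sigma=\max\Big\{\lambda,\ \sqrt{g(v)/\mu},\ [v,p]/\mu\Big\},\qquad z(v)=\frac v\sigma+\Big(1-\frac\lambda\sigma\Big)p.$$

Then $\sigma>0$, $z(v)\in F(p)$, and $g(z(v))\le3\mu$. The procedure is as follows.

1) Set $h=p$ and $z^j=p$ for every $j$.

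2) Test all differences $z^j-z^{j'}$. Put
$$b=\frac1{2n}\sum_jz^j,\qquad \gamma_j=\sqrt{\frac{\mu}{h_jh_{\bar j}}},\qquad J=\{j:\gamma_j>\Omega^8\}.$$
If $J$ is empty, return $b$.

3) In this step, measure coordinate $j$ in units of $\gamma_jh_j$. Put $\delta=\Omega^{-6}$ and maximize $(e_J-\delta e)^Tz$ over $F(p)$. If the maximum is at most $\delta$, the dual solution gives $c\perp L$ with $c\ge e_J-\delta e$ and $c^Tb\le\delta$. In that case, solve (3) with $a=c+2\delta(e-e_J)$ and $f_i=a_ia_{\bar i}$. Lemma 4.4 shows that this yields a witness.

4) Otherwise, the LP call has returned a vertex or extreme ray $v$. For every $j$ with $v_j/\sigma>h_j$, set $h_j=v_j/\sigma$ and $z^j=z(v)$. Go to step 2.

### Probing directions

Let $F$ be the feasible set, and let $s\in F$ be positive. Let $I$ be a set of indices that contains no complementary pair. The vector $s^I$ agrees with $s$ on $I$ and is zero elsewhere. Since $g(s^I)=0$, Balance can be run in $F(s^I)$ at every level, provided that a positive point of $F(s^I)$ is known.

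To *probe* a value $\nu>0$, compute $b\in F(s^I)$ balanced at level $\nu/B^{13}$. Then find a vertex $r'$ that minimizes $[b,\cdot]$ over $F$. The probe *succeeds* if $g(r')\le\nu/2$. If $g(r')=0$, we stop and return this solution.

The procedure **Search** starts from a positive $z\in F$.

1) Set $r=z$.

2) Set $\eta=g(r)$. Probe the value $g(r)^2/\eta$ repeatedly, replacing $r$ by $r'$ after each success, until a probe fails.

3) Let $\nu$ be the largest value that has failed in this search. If $g(r)\le\nu$, return $r$ and $\nu$. Otherwise, go to step 2.

Several earlier ideas enter here. Coordinatewise maxima describe the central path in Allamigeon et al. (2025), and Dadush et al. (2026) represent iterates by vertices and extreme rays. Guessing the optimal support and perturbing the right-hand side recalls the trial step of Végh (2016). Our count of phases is in the spirit of the crossover events of Vavasis and Ye (1996).

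## Primal-dual interior-point algorithm for HLCP

The input is a positive point $p$ of the feasible set $F$. Theorem 4.1 removes this requirement.

1) Run Balance in $F$ at level $2g(p)$. The result $z$ is the first *anchor*.

2) Start a *phase*: set $s=z$, $I=\{1,\dots,2n\}$, $r=z$, and $\nu=g(z)$.

3) Run Balance in $F$ from $r$ at level $2\nu$. Take Newton steps until the gap is below $\nu/B^{13}$. Run Balance again at level $\nu/B^{13}$. The result $z$ is the next anchor. Test its difference with every earlier anchor.

4) Delete from $I$ every $j$ with $z_j<s_j/B^3$. If an index was deleted, run Search from $z$ to obtain new $r$ and $\nu$, and go to step 3. The probes use the positive point $s^I+(s-z)/(2B)$.

5) If no index was deleted, the phase ends. If fewer than $2n+1$ phases have ended, go to step 2.

6) Let $z^*$ be the last anchor. For each phase, take the final values of $s,I,z,\nu$, and let $b$ be the balanced point used in the failed probe of $\nu$. Test $b'-b$, where
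$$b'=s^I+\frac{z-z^*}{2B}. \tag{5}$$

## Convergence analyses

The first two lemmas are forms of standard estimates (Kojima et al., 1991). Throughout, we may assume that no test has yet found a witness.

**Lemma 4.1.**

(a) If $z,z'\ge0$ and $z-z'\in L$ is not a witness, then $[z,z']\le K(g(z)+g(z'))$.

(b) If, in addition, $z'$ is balanced at level $\mu$ and $g(z)\le3Kt\mu$ with $t\ge1$, then $z\le tBz'$.

(c) Let $u$ solve (3), and put $H=\sum_if_i^2/(a_ia_{\bar i})$. If $u$ is not a witness, then

$$g(u)\le\frac H4,\qquad \sum_i|u_iu_{\bar i}|\le\frac{KH}2,\qquad \sum_j\frac{a_j}{a_{\bar j}}u_j^2\le2KH.$$

**Proof.** (a) The positive complementary products of $z-z'$ sum to at most $g(z)+g(z')$. Hence

$$g(z)+g(z')-[z,z']=g(z-z')\ge-(K-1)(g(z)+g(z')).$$

(b) By (a), $z_jz'_{\bar j}\le6K^2t\mu$. By (4), $z_j\le6K^2\Omega^{18}tz'_j\le tBz'_j$.

(c) We have

$$\frac{f_i^2}{a_ia_{\bar i}}=\frac{a_i}{a_{\bar i}}u_i^2+\frac{a_{\bar i}}{a_i}u_{\bar i}^2+2u_iu_{\bar i}\ge4(u_iu_{\bar i})_+.$$

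Thus the positive products sum to at most $H/4$, and the negative products to at most $KH/4$ in absolute value. All three bounds follow. ∎

**Lemma 4.2.** From a point balanced at level $\mu$, Newton steps keep the iterates positive and bring the gap below $\mu/B^{14}$ within $O(nK\log\Omega)$ steps.

**Proof.** Let $\Psi(z)=2n\log g(z)-\sum_i\log(x_iy_i)$. Then $\Psi\ge n\log g$, and initially $\Psi\le n\log(B\mu)$. It suffices to show that each step preserves positivity and lowers $\Psi$ by at least $1/(10K)$.

Put $\pi_i=x_iy_i/\omega$ and $\alpha=1/(4KS)$. Since $\sum_i\pi_i=2n$, we have

$$\sum_i\frac{(1-\pi_i)^2}{\pi_i}=\sum_i\frac1{\pi_i}=S\ge\frac12,\qquad H=\omega S.$$

The step multiplies $x_iy_i$ by $1+t_i$, where

$$t_i=\alpha\frac{1-\pi_i}{\pi_i}+\alpha^2\frac{u_iu_{\bar i}}{\omega\pi_i}.$$

Because $1/\pi_i\le S$, the first terms have Euclidean norm at most $1/(4K)$. By Lemma 4.1(c), the second terms have $\ell_1$-norm at most $1/(32K)$. Hence $\|t\|\le9/(32K)$. This also holds for every shorter step, so positivity is preserved. The change in $\Psi$ is at most

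$$\sum_i(\pi_i-1)t_i+\|t\|^2\le-\alpha S+\frac{\alpha^2S}4+\frac1{32K}+\frac{81}{1024K}\le-\frac1{10K}.\qquad∎$$

The next lemma makes our counts independent of the size of the data. It is a multiplicative analogue of a lemma of Goemans (see Radzik, 1998).

**Lemma 4.3.** Fix $\xi\in\mathbb R^m$. For $1\le t\le T$, let $f_t=P_t(\xi)/Q_t(\xi)$. Here $P_t,Q_t$ are integer polynomials of degree at most $D\ge1$, and the absolute values of the coefficients of each sum to at most $2^D$. If $f_1\ge2$ and $f_{t+1}\ge f_t^2$ for all $t<T$, then $T=O(m\log(2mD))$.

**Proof.** By induction, $f_t\ge2f_1\cdots f_{t-1}$. Hence any two of the $2^T$ products $\prod_{t\in A}f_t$, with $A\subseteq\{1,\dots,T\}$, differ by a factor of at least two. Different collections of these products therefore have different sums.

It follows that different collections of the polynomials $\prod_{t\in A}P_t\prod_{t\notin A}Q_t$ have different sums. There are $2^{2^T}$ collections. Each sum is determined by $(TD+1)^m$ integer coefficients of absolute value at most $2^{T+TD}$. Thus

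$$2^T\le(TD+T+2)(TD+1)^m,$$

which gives the claim. ∎

We call a number *simple* in a list of $O(n^2)$ real parameters if it has the above form with $D$ bounded by a fixed polynomial in $n$. By Cramer's rule, the coordinates of vertices and of suitably scaled extreme rays are simple in the data of the polyhedron. So are the expressions in these coordinates that occur below.

Let $\Lambda=O(n^2\log n)$ be the resulting bound on $T$. Read in reverse, the lemma also bounds sequences of simple numbers $f_t\ge2$ with $f_{t+1}^2\le f_t$.

**Lemma 4.4.** Balance returns a witness or a point of $F(p)$ balanced at level $\mu$, after $O(n\Lambda)$ LP calls.

**Proof.** At all times, $p\le h$, $z^j\le2h$, $z^j_j\ge h_j$, and $g(z^j)\le3\mu$. Lemma 4.1(a) gives $[z^j,z^{j'}]\le6K\mu$. Therefore

$$\frac h{2n}\le b\le2h,\qquad g(b)\le3K\mu,\qquad h_jh_{\bar j}\le6K\mu. \tag{6}$$

If $J$ is empty, then $b_jb_{\bar j}\ge\mu/(4n^2\Omega^{16})$, so $b$ is balanced.

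Suppose that $J$ is not empty. It is closed under $j\mapsto\bar j$. The change of units in step 3 divides every complementary product by $\mu$, so it preserves witnesses. In the new units, $\mu=1$, the number $\sigma$ is unchanged, and

$$h_j=1/\gamma_j\le3K,\qquad e^Tb\le12nK.$$

*First case: the maximum is at most $\delta$.* Then $a_j\ge1-\delta$ on $J$, and $a_j\ge\delta$ outside $J$. In particular, $g(a)>1/4$. Also $a^Tb\le25nK\delta$.

For $j\notin J$, we have $b_j\ge1/(2n\Omega^8)$, and so $a_j\le50n^2K\Omega^8\delta$. Thus $a_{\bar j}/a_j\le50n^2K\Omega^8$ outside $J$. If (3) yields no witness, Lemma 4.1(c) with $H=g(a)$ gives

$$|u_j|\le10nK\Omega^4\sqrt{g(a)}\qquad(j\notin J).$$

Since $c\perp L$,

$$g(a)=a^Tu=2\delta\sum_{j\notin J}u_j\le40n^2K\Omega^{-2}\sqrt{g(a)}\le\tfrac25\sqrt{g(a)}.$$

This contradicts $g(a)>1/4$. Hence this case yields a witness.

*Second case: the maximum exceeds $\delta$ or is infinite.* Then $e_J^Tv>\delta(e^Tv+\lambda)$. Since $p\le3Ke$, we have $\sigma\le3K(e^Tv+\lambda)$. Some $j\in J$ therefore satisfies

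$$v_j/\sigma>\delta/(6nK)\ge\Omega^{-7}.$$

The new value $\gamma_j'$ obeys $(\gamma'_j)^2\le\Omega^7\gamma_j$. As $\gamma_j>\Omega^8$, we obtain $\gamma'_j\le\gamma_j^{15/16}$.

The numbers $\gamma_j$ never increase, and eleven such improvements at least halve $\log\gamma_j$. In the original units, $h_j^2$ equals $p_j^2$ or some $v_j^2/\sigma^2$, and $v/\sigma$ does not depend on how a ray is scaled. Hence $\gamma_j^4$ is simple in $(M,N,p,\mu)$. By Lemma 4.3, each index is improved $O(\Lambda)$ times. ∎

**Lemma 4.5.** Search ends after $O(\Lambda^2)$ probes. If it returns $r$ and $\nu$, then $g(r)\le\nu\le g(z)$.

**Proof.** Every probed value is at most $g(z)$, which gives the second statement. Every value of $g(r)$ is $g(z)$ or the gap of a vertex. Ratios of these values are therefore simple in $(M,N,z)$.

Call one execution of step 2 a *stage*. Within a stage, a success replaces $f=\eta/g(r)$ by a number that is at least $2f^2$. Hence a stage has at most $\Lambda$ successes.

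At the end of stage $t$, put $A_t=\eta/g(r)$ and $\Delta_t=g(r)/\nu$. The value $g(r)/A_t$ has just failed, and $\nu$ never decreases. Therefore

$$\Delta_t\le A_t,\qquad A_t\Delta_t\le\Delta_{t-1}\quad(t\ge2).$$

In every stage except the last, $\Delta_t>1$ and $A_t\ge2$. Among these stages,

$$A_{t+2}^2\le\Delta_{t+1}^2\le\Delta_t\le A_t.$$

By Lemma 4.3, there are at most $2\Lambda+1$ stages. ∎

**Lemma 4.6.** The algorithm has the following properties.

(a) If the anchor $z'$ is computed no earlier than the anchor $z$, then $z'\le Bz$.

(b) After the first execution of step 4 in a phase, $I$ contains no complementary pair. A phase executes step 3 at most $n+2$ times.

(c) Once $j$ has been deleted from $I$, the current anchor and all later anchors satisfy $z_j\le s_j/B^2$.

(d) The point $s^I+(s-z)/(2B)$ in step 4 is positive and lies in $F(s^I)$.

**Proof.** If the current anchor has level $\mu$, then $\nu\le g(z)\le3K\mu$. The next level $\nu/B^{13}$ is thus smaller than $\mu$. Lemma 4.1(b) gives (a).

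Let $s$ have level $\mu$. The next anchor satisfies

$$z_jz_{\bar j}\le9K^2\mu/B^{13}<s_js_{\bar j}/B^6.$$

Hence $j$ or $\bar j$ is deleted, and at most $n$ indices remain. This proves (b).

The deletion rule and (a) give (c). For (d), note that $s-z\in L$, and use (a) on $I$ and (c) outside $I$. ∎

**Lemma 4.7.** The algorithm returns a witness or a vertex of $F$ with zero gap. It uses $O(n^3\Lambda^3)$ LP calls and $O(n^3K\log\Omega)$ Newton steps.

**Proof.** Steps 3 and 4 are executed $O(n^2)$ times, so the counts follow from Lemmas 4.2, 4.4, and 4.5. It remains to show that step 6 finds a witness if it is reached.

We first claim that the final values of some phase satisfy

$$z_j\ge2z^*_j\qquad\text{for all }j\notin I. \tag{7}$$

Otherwise, each of the $2n+1$ phases has an index $j\notin I$ with $z_j<2z_j^*$, and two phases share such an index. Let $z$ be the final anchor of the earlier phase, and let $s'$ be the initial anchor of the later one. Lemma 4.6(a) gives $s'_j\le Bz_j<2Bz^*_j$. Lemma 4.6(c) gives $s'_j\ge B^2z^*_j$. This contradiction proves the claim.

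Consider a phase that satisfies (7), and put $\mu=\nu/B^{13}$. Both $z\in F$ and $b\in F(s^I)$ are balanced at level $\mu$. We estimate the point $b'$ of (5).

For $j\in I$, Lemma 4.6(a) gives $|z_j-z_j^*|\le Bs_j$. Also $s_j\le B^3z_j$, because $j$ was not deleted. Hence

$$\frac{z_j}{2B}\le\frac{s_j}2\le b'_j\le\frac{3s_j}2\le\frac32B^3z_j.$$

For $j\notin I$, inequality (7) gives

$$\frac{z_j}{4B}\le b'_j\le\frac{z_j}{2B}.$$

Thus $b'\in F(s^I)$ and $z\le4Bb'$. Since $I$ contains no complementary pair, $g(b')\le B^3g(z)\le3KB^3\mu$.

Suppose that $b'-b$ is not a witness. Lemma 4.1(b) gives $b'\le B^4b$, and hence $z\le4B^5b$. The vertex $r'$ found when $\nu$ was probed then satisfies

$$[b,r']\le[b,z]\le8B^5g(b)\le B^6\mu.$$

Consequently,

$$g(r')=\sum_i\frac{(r'_ib_{\bar i})(r'_{\bar i}b_i)}{b_ib_{\bar i}}\le\frac B\mu\cdot\frac{[b,r']^2}4\le\frac{B^{13}\mu}4=\frac\nu4.$$

But that probe failed. Therefore $b'-b$ is a witness. ∎

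The last lemma turns a witness into a bound on the ratio of two admissible weights. The reduction to two complementary pairs echoes Cottle and Guu (1992).

**Lemma 4.8.** Let $(M,N)$ be sufficient, $d>0$, and $K\ge1$. Suppose that a given $u\in L$ violates (2) with $4n^2K$ in place of $K$. Then $n^{O(1)}$ operations produce indices $i\ne k$ and a number $c>0$, simple in $(M,N,K)$, such that

$$d_k>2c\,d_i,\qquad\text{whereas}\qquad d^*_k\le c\,d^*_i\quad\text{for every $K$-admissible }d^*.$$

**Proof.** For $t\in[0,1]^n$, let $W(t)$ be the determinant of (3) with $a_l=1-t_l$ and $a_{\bar l}=t_l$. It is affine in each $t_l$. By sufficiency, it has no zero in the open cube. After changing the sign of one row of $(M,N)$ if necessary, we may assume $W\ge0$.

For $i\ne k$, let $V_{ik}(t)$ be the determinant obtained when the row belonging to $f_i$ is replaced by the linear form $u_k-u_{\bar k}$. It is affine in each $t_l$ and does not depend on $t_i$ or $t_k$. Put

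$$\theta_l=t_l(1-t_l),\qquad \phi_{ik}=4\theta_i\theta_kV_{ik}^2/W^2.$$

Let $t$ lie in the open cube, and let $f_k=0$. By Cramer's rule, the solution $v$ of (3) satisfies

$$v_kv_{\bar k}=-\theta_k(v_k-v_{\bar k})^2=-\theta_k\Big(\sum_{i\ne k}f_i\frac{V_{ik}}W\Big)^2. \tag{8}$$

If $f$ is the $i$th unit vector, only the $i$th product of $v$ can be positive, and it is at most $1/(4\theta_i)$. Every $K$-admissible $d^*$ therefore satisfies

$$4d^*_k\theta_i\theta_kV_{ik}^2\le Kd^*_iW^2. \tag{9}$$

By continuity, (9) holds on the closed cube. By sufficiency, it holds for $d^*=e$ with some constant in place of $K$. Hence $\phi_{ik}$ is bounded, and $V_{ik}=0$ wherever $W=0<\theta_i\theta_k$.

We now choose $t$ in the open cube from the given $u$, and define $f$ by (3). If $u_lu_{\bar l}\ne0$, take $t_l=|u_l|/(|u_l|+|u_{\bar l}|)$. Then $f_l^2/(4\theta_l)=(u_lu_{\bar l})_+$. If $u_lu_{\bar l}=0$, take $t_l$ near the appropriate endpoint, so that $f_l^2/(4\theta_l)$ is below any prescribed positive number. We can thus arrange that

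$$\sum_ld_l(u_lu_{\bar l})_->4n^2KE,\qquad\text{where }E=\sum_l\frac{d_lf_l^2}{4\theta_l}.$$

Some $k$ has $d_k(u_ku_{\bar k})_->4nKE$, and for this index $f_k=0$. By (8) and the Cauchy–Schwarz inequality,

$$(u_ku_{\bar k})_-\le E\sum_{i\ne k}\phi_{ik}/d_i.$$

Hence $d_k\phi_{ik}>4Kd_i$ for some $i\ne k$.

Next, move each $t_l$ with $l\ne i,k$ to $0$ or $1$, one at a time. Both $V_{ik}$ and $W$ are affine in $t_l$, and $V_{ik}$ vanishes wherever $W$ does. One endpoint therefore keeps $W>0$ and does not decrease $|V_{ik}|/W$.

After these moves, $V=V_{ik}$ is a nonzero constant. Let $W_{00},W_{01},W_{10},W_{11}\ge0$ be the values of $W$ at the corners $(t_i,t_k)\in\{0,1\}^2$. With $\alpha^2=t_i/(1-t_i)$ and $\beta^2=t_k/(1-t_k)$,

$$\frac W{\sqrt{\theta_i\theta_k}}=\frac{W_{00}}{\alpha\beta}+W_{11}\alpha\beta+W_{10}\frac\alpha\beta+W_{01}\frac\beta\alpha.$$

The numbers $\alpha\beta$ and $\alpha/\beta$ range independently over $(0,\infty)$. Therefore

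$$\sup_{t_i,t_k}\phi_{ik}=\frac{V^2}{\big(\sqrt{W_{00}W_{11}}+\sqrt{W_{01}W_{10}}\big)^2}\in[\rho,2\rho],\qquad \rho=\frac{V^2}{2(W_{00}W_{11}+W_{01}W_{10})}.$$

The denominators are positive because $\phi_{ik}$ is bounded. The number $\rho$ is formed from minors of $(-M,N)$, so it is simple. We have $2\rho d_k>4Kd_i$, and (9) gives $\rho d_k^*\le Kd_i^*$. Take $c=K/\rho$. ∎

**Theorem 4.1.** For arbitrary real $M,N,q$ and any given $\kappa\ge0$, a deterministic algorithm does one of the following:

1) it returns an exact solution of (1);
2) it reports correctly that (1) is infeasible;
3) it returns a vector of $L$ showing that $(M,N)$ is not $P_*(\kappa)$.

It uses $O(n^{11}\log^4n)$ LP calls and $n^{O(1)}(1+\kappa)\log(2+\kappa)$ operations.

**Proof.** One LP call proves infeasibility or finds a feasible $z^0$. For $\epsilon\ge0$, let

$$F_\epsilon=F(z^0+\epsilon e)=\{z\ge0:Ny-Mx=q+\epsilon(N-M)e\}.$$

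For $\epsilon>0$, this set contains the positive point $z^0+\epsilon e$.

Start with $\epsilon=1/2$. By Lemma 4.7, we obtain a witness or a vertex $z$ of $F_\epsilon$ with zero gap. In the second case, consider the pairs $(z',\epsilon')$ such that $\epsilon'\ge0$, $z'\in F_{\epsilon'}$, and the support of $z'$ lies in that of $z$. The columns in this support are independent, so these pairs form a polyhedron of dimension at most one. A ratio test finds a vertex of it with least $\epsilon'$.

If $\epsilon'=0$, then $z'$ solves (1). Otherwise, repeat with $\epsilon=(\epsilon')^2$. The numbers $1/\epsilon'$ are simple in $(M,N,q)$. The first is at least two, and each is at least the square of its predecessor. Hence there are at most $\Lambda+1$ repetitions.

Each LP call and each Newton step is accompanied by $n^{O(1)}$ operations. The bounds follow from Lemma 4.7. ∎

For the optimized handicap, we follow E.-Nagy and Végh (2026) in using a failed run as a cut on the weights. Rescaling by pairwise ratios also appears for LP in Dadush et al. (2024a).

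**Theorem 4.2.** Let $(M,N)$ be sufficient, with optimized handicap $\kappa^*$. A deterministic algorithm that receives only $M,N,q$ solves (1) exactly or reports correctly that it is infeasible. It uses $n^{O(1)}\log(2+\kappa^*)$ LP calls and $n^{O(1)}(1+\kappa^*)\log(2+\kappa^*)$ operations.

**Proof.** Try $K=1,2,4,\dots$. For each $K$, keep numbers $c_{ik}$, initially infinite, such that every $K$-admissible $d^*$ satisfies $d^*_k\le c_{ik}d^*_i$. Let $G$ be the maximum of $2$ and all $1/c_{ik}$. Initially set $R=G^{2n}$. Repeat the following steps.

1) If $G^n>R$, reset $R=G^{2n}$. Give each arc $i\to k$ the weight $\min(c_{ik},R)$. If the weights on some cycle have product below one, pass to the next $K$.

2) Let $\ell_{ik}$ be the least product along a path from $i$ to $k$, with $\ell_{ii}=1$. Put $d_k=\prod_l\ell_{lk}^{\,w_l}$. Here the exponents $w_l\ge1/(2n)$ sum to one and are multiples of $2^{-\lceil\log_2n\rceil}$, so square roots suffice.

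3) Apply Theorem 4.1 to the problem rescaled by $d$, with $1+4\kappa=4n^2K$. Stop if it returns a solution or reports infeasibility. Otherwise, apply Lemma 4.8 to the witness and replace $c_{ik}$ by $\min(c_{ik},c)$.

A cycle of at most $n$ arcs that contains an arc of weight $R$ has product at least $RG^{1-n}>1$. A cycle with product below one therefore proves that no $K$-admissible vector exists. So the algorithm never passes the first $K>1+4\kappa^*$.

Fix $K$. The number $G$ is simple, and it is at least squared from one reset to the next. Hence $R$ takes at most $\Lambda$ values.

Now fix $R$ as well, and put $Z_{ik}=\ell_{ik}\ell_{ki}\ge1$. These numbers never increase and are simple in $(M,N,K,R)$. We have $\ell_{lk}/\ell_{li}\le\ell_{ik}$ for every $l$, and for $l=k$ this ratio equals $\ell_{ik}/Z_{ik}$. Thus

$$d_k/d_i\le\ell_{ik}Z_{ik}^{-1/(2n)}.$$

A cut on $(i,k)$ has $c<d_k/(2d_i)$. Unless it changes $R$ or $K$, the new value $Z'_{ik}$ satisfies

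$$1\le Z'_{ik}\le c\,\ell_{ki}<\tfrac12Z_{ik}^{1-1/(2n)}.$$

In particular, $Z_{ik}>2$, and $2n$ such cuts at least halve $\log Z_{ik}$. By Lemma 4.3, each pair receives $O(n\Lambda)$ cuts.

Theorem 4.1 is therefore applied $O(n^3\Lambda^2)$ times for each $K$. Summing over $K$ gives the bounds. ∎

**Corollary 4.1.** Suppose that linear programs with real data can be solved in a number of operations polynomial in their dimensions. Then every sufficient HLCP can be solved exactly, or shown to be infeasible, in

$$n^{O(1)}(1+\kappa^*)\log(2+\kappa^*)$$

operations. If every column of $M$ and $N$ has at most two nonzero entries, this bound holds without the supposition.

**Proof.** Use the LP algorithm for the calls in Theorem 4.2. Gaussian elimination turns optimal points and improving rays into vertices and extreme rays. For the last statement, all calls have the constraint matrix $(-M,N)$, so the algorithm of Dadush et al. (2024b) applies. ∎

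The supposition is a positive answer to Smale's ninth problem, which is the result announced by OpenAI (2026). In our model it is also necessary, since the optimality conditions of LP form a monotone HLCP.

## Conclusion and future works

This study showed that, in real arithmetic with square roots, sufficient HLCPs with polynomially bounded optimized handicap are polynomially equivalent to linear programming. The class contains the monotone problems, the problems that become monotone under an unknown rescaling, and problems that no rescaling makes monotone. The analysis does not use convexity of the gap.

Three questions remain open. First, we have not removed the square roots or bounded the bit lengths of intermediate numbers, so we do not claim strong polynomiality in the Turing model. Second, the bound is nearly linear in $\kappa^*$, so it does not give a polynomial algorithm for all sufficient problems. The only part that grows faster than $\log(2+\kappa^*)$ is the number of Newton steps in Lemma 4.2. Third, the exponents of $n$ are large, and we have not tried to reduce them.

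## References

Allamigeon, X., Benchimol, P., Gaubert, S., and Joswig, M. (2018). Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.* 2 (1), 140–178.

Allamigeon, X., Dadush, D., Loho, G., Natura, B., and Végh, L. A. (2025). Interior point methods are not worse than simplex. *SIAM J. Comput.*

Cottle, R. W., and Guu, S.-M. (1992). Two characterizations of sufficient matrices. *Linear Algebra Appl.* 170, 65–74.

Cui, B., Li, H., and Miao, X. (2026). Extending Tardos's theorem to separable convex quadratic programming. arXiv:2610.07465.

Dadush, D., Huiberts, S., Natura, B., and Végh, L. A. (2024a). A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix. *Math. Program.* 204, 135–206.

Dadush, D., Koh, Z. K., Natura, B., Olver, N., and Végh, L. A. (2024b). A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column. *Proc. STOC 2024*.

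Dadush, D., Koh, Z. K., Natura, B., Olver, N., and Végh, L. A. (2026). Solving classes of linear programs with strongly polynomial straight line complexity in strongly polynomial time. arXiv:2610.26073.

Darvay, Zs. (2003). New interior point algorithms in linear programming. *Adv. Model. Optim.* 5 (1), 51–92.

Darvay, Zs., Papp, I.-M., and Takács, P.-R. (2016). Complexity analysis of a full-Newton step interior-point method for linear optimization. *Period. Math. Hung.* 73, 27–42.

E.-Nagy, M., and Végh, L. A. (2026). Handicap reduction for linear complementarity problems. arXiv:2605.10701.

Gong, X., Xi, L., and Yuan, B. (2023). A new search direction of IPM for horizontal linear complementarity problems. *Front. Energy Res.* 10, 977448.

Illés, T., Nagy, M., and Terlaky, T. (2010). A polynomial path-following interior point algorithm for general linear complementarity problems. *J. Glob. Optim.* 47 (3), 329–342.

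Kojima, M., Megiddo, N., Noma, T., and Yoshise, A. (1991). *A unified approach to interior point algorithms for linear complementarity problems*. Lecture Notes in Computer Science 538. Springer.

OpenAI (2026). Announced solution of Smale's ninth problem, as described in *Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations*, arXiv:2612.15390.

Radzik, T. (1998). Fractional combinatorial optimization. In *Handbook of combinatorial optimization*, Vol. 1, 429–478. Kluwer.

Tardos, É. (1986). A strongly polynomial algorithm to solve combinatorial linear programs. *Oper. Res.* 34 (2), 250–256.

Väliaho, H. (1996). $P_*$-matrices are just sufficient. *Linear Algebra Appl.* 239, 103–108.

Vavasis, S. A., and Ye, Y. (1996). A primal-dual interior point method whose running time depends only on the constraint matrix. *Math. Program.* 74, 79–120.

Végh, L. A. (2016). A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives. *SIAM J. Comput.* 45 (5), 1729–1761.
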